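# When Is the Quantile Yule–Walker Fit an Elliptical VAR? Spectra of Quantile-based Scatter Matrices in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based scatter matrices replace sample autocovariances when a vector autoregressive (VAR) process has heavy tails. They are known to be accurate entry by entry. We ask whether they are the scatter matrices of any VAR process at all. The answer is governed by the ratio of the dimension $d$ to the sample size $T$. For standardized, well-conditioned elliptical VAR processes it is yes when $d\ll T$. When $T\ll d\ll T^2$, all but a vanishing fraction of the estimated eigenvalues are negative. For transition matrix $aI$, scatter $I$ and $d/T\to\gamma$, we derive the limiting spectrum and prove a sharp threshold for positive definiteness. The threshold has an explicit variational formula and is of order $1-|a|$. For white noise, a valid fit requires about $4.3d$ observations, against $2d$ for sample moments.

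## 1. Introduction

Heavy-tailed multivariate time series are often fitted by inserting robust scatter estimates into the Yule–Walker equation. For the elliptical VAR model
$$X_t=AX_{t-1}+E_t\in\mathbb R^d,\qquad t=2,\dots,T,$$
Qiu et al. (2015) estimate the scatter and lag-one scatter by matrices $\hat R$ and $\hat R_1$. Each entry combines the scale of Rousseeuw & Croux (1993) with the polarization identity of Gnanadesikan & Kettenring (1972).

The pair $(\hat R,\hat R_1)$ belongs to some elliptical VAR process exactly when
$$\begin{pmatrix}\hat R&\hat R_1\\ \hat R_1^\top&\hat R\end{pmatrix}\succ0. \tag{1.1}$$
For sample moments with common divisor $T$, this is the Gram matrix of $2d$ zero-padded series in $\mathbb R^{T+1}$. It has no negative eigenvalues, and it is almost surely positive definite once $T\ge 2d-1$.

Earlier work falls into two groups. The first concerns pairwise robust estimators. That they can be indefinite is well known, and repairs have been proposed (Ma & Genton, 2001; Maronna & Zamar, 2002; Tarr et al., 2016). Their theory rests on entrywise bounds (Qiu et al., 2015; Loh & Tan, 2018) or on the asymptotics of one entry (Lévy-Leduc et al., 2011). Such results do not decide (1.1) when $d$ is comparable to $T$.

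The second group concerns spectra of rank correlation matrices of independent observations. It includes operator norm bounds (Mitra & Zhang, 2014), Marchenko–Pastur limits for Spearman's and Kendall's matrices (Bai & Zhou, 2008; Bandeira et al., 2017), and limits for consistent rank correlations (Dong et al., 2026). We know of no limiting spectrum or positivity threshold for $\hat R$, even with independent observations.

In this paper we obtain both, for $\hat R$ and for the matrix in (1.1), and we allow serial dependence. Two difficulties arise. Second-order terms of the sample quantile have size $1/T$ per entry, so they can move an eigenvalue by a constant. Also, the leading term is an indefinite block matrix built from infinitely many dependent features. We handle the first by a cancellation in a four-variable Hoeffding decomposition. We handle the second by inserting one series at a time while controlling a potential.

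The latter argument is in the spirit of Batson et al. (2012) and Chafaï & Tikhomirov (2018). Variational formulas for spectral edges go back to Lehner (1999), and Montanari & Saeed (2026) give them for block Wishart laws.

## 2. Background

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and $M^{\circ m}$ for an entrywise power. For a $p\times p$ array $W$ of $N\times N$ blocks, $\operatorname{tr}_NW$ is the $p\times p$ matrix of their traces. The average over $\theta\in[-\pi,\pi]$ is $\langle\cdot\rangle$. The standard normal distribution function is $\Phi$, and $\mathrm{He}_m$ are its monic Hermite polynomials. Constants $C$ may change from line to line.

We write $Y=\tilde O(y)$ if, for all $\epsilon,r>0$ and all large $T$, $\mathbb P(|Y|>T^\epsilon y)\le T^{-r}$.

### 2.2. Robust Scales

For $x,y\in\mathbb R^n$, let $Q(x)$ be the lower quartile of $\{|x_s-x_t|:s<t\}$, and set
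$$Q(x,y)=\tfrac14\{Q(x+y)^2-Q(x-y)^2\}.$$
Let $x_j\in\mathbb R^T$ be the $j$-th observed series. Let $S_-$ delete the last coordinate of a vector and $S_+$ the first. The estimators of Qiu et al. (2015) are
$$\hat R_{jk}=Q(x_j,x_k),\qquad(\hat R_1)_{jk}=Q(S_-x_j,S_+x_k).$$

## 3. Model

**Definition 3.1.** An elliptical VAR process satisfies $X_t=AX_{t-1}+E_t$, where $(X_1,E_2,\dots,E_T)$ is jointly elliptical with location $0$, scatter $\operatorname{diag}(\Sigma,\Psi,\dots,\Psi)$ and a positive generating variate. Here $\Sigma,\Psi\succ0$ and $\Sigma=A\Sigma A^\top+\Psi$. The lag-one scatter is $\Sigma_1=\Sigma A^\top$.

This is construction (3.3) of Qiu et al. (2015), which they also use in their simulations. The sequential sampler in their Remark 3.2 need not have this joint law, and we do not treat it.

With $\hat m=\operatorname{tr}\hat R/d$, put
$$\Gamma_1=\Sigma,\quad\Gamma_2=\begin{pmatrix}\Sigma&\Sigma_1\\ \Sigma_1^\top&\Sigma\end{pmatrix},\qquad\hat\Gamma_1=\frac{\hat R}{\hat m},\quad\hat\Gamma_2=\frac1{\hat m}\begin{pmatrix}\hat R&\hat R_1\\ \hat R_1^\top&\hat R\end{pmatrix}.$$
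Throughout, $p\in\{1,2\}$.

**Proposition 3.2.** *Some elliptical VAR process has scatter $\hat R$ and lag-one scatter $\hat R_1$ if and only if $\hat\Gamma_2\succ0$. The law of $\hat\Gamma_p$ does not depend on the generating variate.*

*Proof.* We need $\hat R\succ0$. The only candidates are then $A=\hat R_1^\top\hat R^{-1}$ and the Schur complement $\Psi=\hat R-\hat R_1^\top\hat R^{-1}\hat R_1$. This proves the first claim. For the second, the sample is a positive random multiple of a Gaussian VAR sample, and $\hat\Gamma_p$ is scale invariant. ∎

All proofs may therefore assume Gaussian data.

## 4. Method

We approximate $\hat\Gamma_p$ by a kernel matrix. Set
$$c=\Phi^{-1}(5/8)=0.31863\ldots,\quad q=\sqrt2c,\quad\beta=\frac1{c\,\Phi'(c)},\quad b_u(z)=\Phi(z+u)-\Phi(z-u).$$
The influence function of $Q(x,y)/q^2$ at independent standard normals is
$$h(x,y)=\beta\Big\{b_q\Big(\frac{x-y}{\sqrt2}\Big)-b_q\Big(\frac{x+y}{\sqrt2}\Big)\Big\}.$$

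**Lemma 4.1.** *We have*
$$h(x,y)=\int_0^\infty\sin(wx)\sin(wy)\,\nu(dw),\qquad\nu(dw)=\frac{4\beta}\pi\,\frac{\sin(2cw)}w\,e^{-w^2}dw.$$
*In the orthonormal Hermite basis, the coefficients of $h$ vanish unless both indices are odd, and then*
$$h_{mn}=\frac{4\,\mathrm{He}_{m+n-1}(c)}{c\,2^{m+n}\sqrt{m!\,n!}}. \tag{4.1}$$
*The signed measure $\nu$ and its negative part $\nu_-$ satisfy*
$$\int w^2d|\nu|<3,\qquad\int w^2d\nu_-<2\cdot10^{-10},\qquad\int d\nu_-<10^{-11}. \tag{4.2}$$

In particular $h_{11}=1$, $h_{13}=-0.2958\ldots$ and $h_{33}=0.1457\ldots$. The trace $\tau=\sum_mh_{mm}\approx1.179$ exceeds one. Thus $\hat\Gamma_1$ resembles a Gram matrix whose diagonal has been lowered from $\tau$ to $1$. This deficit drives the results below.

We now define the thresholds. For $|a|<1$ and odd $m,n$, let
$$f_m(\theta)=\sum_{k\in\mathbb Z}a^{m|k|}e^{ik\theta},\qquad H_\theta=\Big(\sqrt{f_m(\theta)}\,h_{mn}\sqrt{f_n(\theta)}\Big)_{m,n}.$$
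The operator $H_\theta$ is trace class. With $\lambda_i(\theta)$ its eigenvalues, put
$$r_\theta(s)=\sum_i\frac{\lambda_i(\theta)^2s}{1+\lambda_i(\theta)s}.$$
For $p=1$ let $K=V_\theta=1$. For $p=2$ let
$$K=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad V_\theta=\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix}.$$
For a symmetric $p\times p$ matrix $U$, set
$$s_\theta=\operatorname{tr}(V_\theta U),\qquad\mathcal R(U)=\langle r_\theta(s_\theta)V_\theta\rangle.$$
Call $U\succ0$ *admissible* if it commutes with every $V_\theta$ and $1+\lambda_i(\theta)s_\theta>0$ for all $i,\theta$. When $p=2$, such a $U$ has eigenvectors $(1,\pm1)$ with eigenvalues $u_\pm$, and $s_\theta=u_+(1+\cos\theta)+u_-(1-\cos\theta)$. Define
$$\gamma_p(a)=\sup_{U\text{ admissible}}\lambda_{\min}\big(U\{K-\mathcal R(U)\}\big). \tag{4.3}$$
This is a maximization over $p$ real numbers.

## 5. Theoretical Properties

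The proofs are in the supplementary material. We begin with general transition matrices.

**Condition 1.** $\Sigma$ has unit diagonal, and $\kappa^{-1}I\preceq\Psi\preceq\Sigma\preceq\kappa I$ for a fixed $\kappa$.

**Theorem 5.1.** *Assume Condition 1 and let $T\to\infty$.*

1. *If $d\le T^2$, then $\|\hat\Gamma_p-\Gamma_p\|=O_P(\sqrt{d/T}+d/T)$.*
2. *If $d/T\to\infty$ and $d/T^2\to0$, the Lévy distance between the empirical spectral distributions of $\hat\Gamma_p$ and of*
$$-\sum_{m\ge3}h_{mm}\Gamma_p^{\circ m}$$
*tends to zero in probability. If also $\Gamma_p$ has condition number at most $10^9$, all but $o_P(d)$ eigenvalues of $\hat\Gamma_p$ are negative.*

The transition therefore occurs at $d\asymp T$. The next two theorems describe it exactly in the following model.

**Condition 2.** $A=aI$ with $|a|<1$ fixed, $\Sigma=I$, and $d/T\to\gamma\in(0,\infty)$.

**Theorem 5.2.** *Under Condition 2, the empirical spectral distribution of $\hat\Gamma_p$ converges weakly in probability to a compactly supported law $\mu_{p,\gamma}$. For large $z>0$,*
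$$\int\frac{\mu_{p,\gamma}(dx)}{x+z}=\frac1p\operatorname{tr}Z(z),$$
*where $Z(z)$ is the unique symmetric solution of norm at most $2/z$ of*
$$Z^{-1}+\mathcal R(\gamma Z)=K+zI. \tag{5.1}$$

A limiting law cannot exclude a few negative eigenvalues. Our main result does.

**Theorem 5.3.** *Assume Condition 2.*

1. *If $\gamma<\gamma_p(a)$, there is $\epsilon>0$ with $\mathbb P(\hat\Gamma_p\succeq\epsilon I)\to1$.*
2. *If $\gamma>\gamma_p(a)$, then $\mu_{p,\gamma}((-\infty,0))>0$. Hence a positive fraction of the eigenvalues are negative, with probability tending to one.*
3. *If $\gamma<\gamma_p(a)$, and either $p=1$ or $|a|\le1-10^{-6}$, then in probability*
$$\lambda_{\min}(\hat\Gamma_p)\to\min\operatorname{supp}\mu_{p,\gamma}=\sup_{U\text{ admissible}}\lambda_{\min}\big(K-\gamma U^{-1}-\mathcal R(U)\big).$$
4. *For every $|a|<1$, we have $(1-|a|)/80\le\gamma_p(a)\le3000(1-|a|)$.*

**Remark 5.4.** A valid quantile fit needs $T\asymp d/(1-|a|)$ observations, whereas the requirement for sample moments does not depend on $a$. These results do not contradict the guarantees for the Dantzig-type estimator of Qiu et al. (2015), which needs no positivity. They show that not needing it matters: above $\gamma_1(a)$, every Lasso-type objective $v^\top\hat Rv-2y^\top v+\lambda\|v\|_1$ is unbounded below with probability tending to one.

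## 6. White Noise

For $a=0$, the $\lambda_i$ are the eigenvalues of the matrix (4.1).

**Corollary 6.1.** *If $a=0$, then $\mu_{1,\gamma}$ is the law of $1-\tau+\sum_i\lambda_i\mathsf w_i$, where the $\mathsf w_i$ are free Marchenko–Pastur variables with mean one and ratio $\gamma$. Moreover $\mu_{2,\gamma}=\mu_{1,2\gamma}$, and*
$$2\gamma_2(0)=\gamma_1(0)=\sup_{u\text{ admissible}}\Big\{u-\sum_i\frac{\lambda_i^2u^2}{1+\lambda_iu}\Big\}<0.51.$$

Numerical evaluation of (4.1) gives leading eigenvalues $1.101$, $0.073$ and $0.005$. Hence $\gamma_1(0)\approx0.47$ and $\gamma_2(0)\approx0.23$. These rounded values are not used in any proof.

| Property, for white noise | Sample moments | Quantile estimator |
|---|---|---|
| Scatter estimate is positive definite | $T\ge d$ | $T/d$ above about $2.14$ |
| Fit is a VAR process | $T\ge2d-1$ | $T/d$ above about $4.28$ |
| Typical eigenvalue for $T\ll d\ll T^2$ | $0$ | about $-0.179$ |

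## 7. Conclusion

Entrywise accuracy does not make the quantile Yule–Walker fit a member of its own model. Validity is lost at $d\asymp T$, and for $T\ll d\ll T^2$ the estimated scatter is negative definite on almost the whole space. We located the transition exactly for $A=aI$ and $\Sigma=I$. For general $(A,\Sigma)$ we determined its order but not its constant.

# Supplementary Material

## A. The Kernel

**Proof of Lemma 4.1.** Fourier inversion gives
$$b_q(z)=\frac2\pi\int_0^\infty\frac{\sin(q\omega)}\omega e^{-\omega^2/2}\cos(\omega z)\,d\omega.$$
Substituting $\omega=\sqrt2w$ gives the representation of $h$.

The Hermite coefficients of $\sin(w\,\cdot)$ are $\alpha_m(w)=(-1)^{(m-1)/2}w^me^{-w^2/2}/\sqrt{m!}$ for odd $m$, and zero otherwise. Formula (4.1) follows from
$$\int_0^\infty t^k\sin(ct)e^{-t^2/2}dt=(-1)^{(k-1)/2}\pi\Phi'(c)\mathrm{He}_k(c),\qquad k\text{ odd}.$$

For (4.2), use $4\beta/\pi<10.6$ and $|\sin(2cw)|\le\min(1,2cw)$, and note that $\nu_-$ lives on $w\ge\pi/(2c)>4.92$. ∎

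A *discretization* $\nu'$ of $\nu$ is formed as follows. Discard a far tail, cut the rest into short intervals on which the density has one sign, and move the mass of each interval to its midpoint. Objects built from $\nu'$ carry a prime. Fine discretizations satisfy (4.2), and $H'_\theta\to H_\theta$ in trace norm, uniformly in $\theta$.

Replacing $a$ by $-a$ shifts $\theta$ by $\pi$ and swaps $u_\pm$. In computations with $\mathcal R$ we therefore take $a\ge0$. Put $\vartheta=(1+|a|)/(1-|a|)$. Then $\vartheta^{-1}\le f_m\le\vartheta$ and $\langle f_1V_\theta\rangle=K$.

**Lemma A.1.**

(a) *If $0\le sf_1(\theta)\le3000$, then $1+\lambda_i(\theta)s\ge0.99$ for all $i$, and $r_\theta(s)\le10sf_1(\theta)^2$.*

(b) *If $U$ is admissible and $\mathcal R(U)\preceq1.02K$, then $s_\theta f_1(\theta)\le3000$ for all $\theta$.*

*Proof.* For $a=e^{-\epsilon}$, Poisson summation gives $f_m(\theta)=\sum_k2m\epsilon/\{m^2\epsilon^2+(\theta+2\pi k)^2\}$. Hence $f_1/m\le f_m\le mf_1$, which also holds for $a=0$.

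Since $\sum_mm\alpha_m(w)^2\le w^2$, (4.2) gives $\|H_\theta\|_*\le3f_1$ and $H_\theta\succeq-2\cdot10^{-10}f_1I$. This proves (a).

For (b), the corner of $H_\theta$ indexed by $\{1,3\}$ is positive definite, with trace $t\ge1.048f_1$. All terms of $r_\theta(s_\theta)$ are nonnegative. Interlacing and Cauchy–Schwarz give
$$r_\theta(s_\theta)\ge\frac{t^2s_\theta}{2+ts_\theta}\ge1.048\Big(f_1-\frac1g\Big),\qquad g=\frac1{f_1}+\frac{s_\theta}2.$$
The function $g$ is affine in $\cos\theta$. Write $g(0)=y_+/\vartheta$ and $g(\pi)=y_-\vartheta$, so that $y_\pm\ge1$ are the values of $1+s_\theta f_1/2$ at $0$ and $\pi$. Elementary integration gives
$$\Big\langle\frac1g\Big\rangle=\frac1{\sqrt{y_+y_-}},\qquad\Big\langle\frac{1\pm\cos\theta}g\Big\rangle=\frac2{y_\pm\vartheta^{\mp1}+\sqrt{y_+y_-}}\le\frac{1\pm a}{\sqrt{y_\pm}}.$$
For either $p$, the hypothesis forces $1.048(1-y_\pm^{-1/2})\le1.02$, so $y_\pm\le1500$. Finally, $s_\theta f_1$ is a ratio of affine functions of $\cos\theta$, so its maximum is at $0$ or $\pi$. ∎

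## B. Expansion of the Scale

Call a centered Gaussian sequence $z_1,\dots,z_n$, with $n\in\{T-1,T\}$, *regular* if:

- its variances equal one;
- $|\mathbb Ez_sz_t|\le C\rho^{|s-t|}$ for a fixed $\rho<1$;
- for each $r$, any $r$ distinct terms have covariance at least $c_rI$, with $c_r>0$ fixed.

Under Condition 1, $\|A^u\Sigma\|\le\kappa(1-\kappa^{-2})^{u/2}$ and $\|A\|\le\kappa$. The covariance of the entire sample is thus bounded above. It is also bounded below, since the map from the sample to $(X_1,E_2,\dots,E_T)$ has norm at most $1+\kappa$.

Consequently the standardized versions of $x_j$, of $x_j\pm x_k$ for $j\ne k$, and of $S_-x_j\pm S_+x_k$ are uniformly regular. In the last case with $j=k$, use that $(v_t)\mapsto(v_t\pm v_{t-1})$ shrinks $r$-sparse vectors by a factor of at most $r$.

By Gaussian concentration, a centered time average of a Lipschitz function has every $L^r$ norm of order $T^{-1/2}$ times its Lipschitz constant.

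A kernel $k$ is *degenerate* if it integrates to zero in each argument. Put $\Delta(k)=\sum_{s\ne t}k(z_s,z_t)/\{n(n-1)\}$. The next proof is an index count of the kind used by Yoshihara (1976).

**Lemma B.1.** *Let $z$ be regular, or a pair of independent regular sequences. Let $k$ be bounded and degenerate.*

(a) *$\mathbb E\Delta(k)^2\le CT^{-2}$, and $\|\Delta(k)\|_{L^{2r}}\le C_rT^{-1}\log^4T$ for every $r$.*

(b) *Suppose also that $z$ is scalar, $k$ is symmetric, and $\sup_z\int|k(z,y)|e^{-\epsilon y^2}dy\le C_\epsilon\delta$ for every $\epsilon>0$, where $T^{-1}\le\delta\le1$. Then $\Delta(k)=\tilde O(\sqrt\delta/T)$.*

*Proof.* A term of the $2r$-th moment has $4r$ time slots. Let $g$ be the largest distance from a slot to its nearest other slot. If $g\ge1$, making that variable independent of the others changes the joint law by $O(\rho^g)$ in total variation. After this change the expectation is zero. For $r=1$, at most $CT^2(g+1)^3$ terms have a given $g$. Summing over $g$ proves the first bound.

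In general, terms with $g>\ell=\log^2T$ are negligible. In the other terms, link slots at distance at most $\ell$. This yields $v\le2r$ clusters, and there are $O(T^v\ell^{4r})$ terms with $v$ clusters. This proves (a).

For (b), form the graph on the distinct times whose edges are the kernel factors. It has at least $v$ vertices and none is isolated, so it has a spanning forest with at least $v/2$ edges. The joint density is at most $C\prod e^{-\epsilon z_t^2}$. Integrating out leaves bounds the term by $C\delta^{v/2}$. The total is $O(\ell^{4r}(T\sqrt\delta)^{2r})$ before normalization, and Markov's inequality applies. ∎

Let $F(u)=2\Phi(u/\sqrt2)-1$, and define
$$L(u)=\frac1n\sum_tb_u(z_t)-F(u),\qquad k_u(z,y)=1\{|z-y|\le u\}-b_u(z)-b_u(y)+F(u).$$
Abbreviate $L=L(q)$, $\dot L=L'(q)$ and $\Delta=\Delta(k_q)$.

**Lemma B.2.** *There are absolute constants $\beta_1,\beta_2$ such that, uniformly over regular sequences,*
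$$Q(z)^2/q^2=1-\beta(2L+\Delta)+\beta_1L^2+\beta_2L\dot L+\tilde O(T^{-6/5}).$$

*Proof.* The empirical distribution function of the distances $|z_s-z_t|$ is $\hat F(u)=F(u)+2L(u)+\Delta(k_u)$. Near $q$, the function $L$ and its first two derivatives are uniformly $\tilde O(T^{-1/2})$.

For $|v|\le T^{-9/20}$, Lemma B.1(b) gives $\Delta(k_{q+v}-k_q)=\tilde O(T^{-49/40})$. A grid of mesh $T^{-2}$ and the monotonicity of $\hat F$ give, uniformly in such $v$,
$$\hat F(q+v)=\tfrac14+F'(q)v+\tfrac12F''(q)v^2+2L+2\dot Lv+\Delta+\tilde O(T^{-6/5}).$$
With $v_1=-2L/F'(q)$, the level $1/4$ is therefore crossed at
$$v=v_1-\{\Delta+2\dot Lv_1+\tfrac12F''(q)v_1^2\}/F'(q)+\tilde O(T^{-6/5}).$$
Square $1+v/q$ and use $2/\{qF'(q)\}=\beta$. ∎

Including the pairs $s=t$ in the definition of $Q$ would add a deterministic $O(1/T)$ term. It is absorbed in Section C and cancels in Section D.

## C. Proof of Theorem 5.1

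Consider an off-diagonal entry $Q(x,y)$, and let $\varrho=\mathbb Ex_ty_t$, which is bounded away from $\pm1$. Apply Lemma B.2 to $(x\pm y)/\sqrt{2\pm2\varrho}$. Up to second-order terms, $Q(x,y)/q^2-\varrho$ is the centered time average of
$$h_\varrho(x,y)=\beta\Big\{(1-\varrho)\,b_q\Big(\frac{x-y}{\sqrt{2-2\varrho}}\Big)-(1+\varrho)\,b_q\Big(\frac{x+y}{\sqrt{2+2\varrho}}\Big)\Big\}.$$
The second-order terms have mean square $O(T^{-2})$. The Lipschitz constant of $h_\varrho-h$ is $O(|\varrho|)$, so replacing $h_\varrho$ by $h$ costs $O(\varrho^2/T)$ in mean square. On the diagonal, the same approximation costs $O(1/T)$. Also $\sum\varrho^2=\|\Gamma_p\|_F^2=O(d)$.

Let $n=T-p+1$, and let $Y$ be the $n\times pd$ matrix with rows $(X_t^\top,\dots,X_{t+p-1}^\top)$. Dropping one time point changes an average by $O(1/T)$. Hence
$$\frac{\hat m}{q^2}\hat\Gamma_p=\Gamma_p+\mathbf H-\mathbb E\mathbf H+\mathcal E,\qquad\mathbf H=\frac1n\int\sin(wY)^\top\sin(wY)\,\nu(dw),$$
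where the sine acts entrywise and $\|\mathcal E\|_F^2=O_P(d/T+d^2/T^2)$. Lemma B.2 also gives $\hat m/q^2=1+O_P(T^{-1/2})$.

*Part 1.* For a unit vector $v$, $\|\sin(wY)v\|_2$ is a $Cw$-Lipschitz function of a standard Gaussian vector. Its mean square is at most $Cw^2n$, by the Poincaré inequality. Its square therefore deviates from its mean by more than $Cw^2(\sqrt{nx}+x)$ with probability at most $2e^{-x}$, for $x\ge1$. A net argument and integration against $|\nu|$ give $\mathbb E\|\mathbf H-\mathbb E\mathbf H\|\le C(\sqrt{d/T}+d/T)$.

*Part 2.* Mehler's formula and $h_{11}=1$ give $\Gamma_p-\mathbb E\mathbf H=-\sum_{m\ge3}h_{mm}\Gamma_p^{\circ m}$. We have $\|\mathcal E\|_F^2=o_P(d)$. Furthermore,
$$\|\sin(wY)^\top\sin(wY)-\sin(w'Y)^\top\sin(w'Y)\|_*\le2|w-w'|\,\|Y\|_F\sqrt{npd}.$$
For any $\epsilon>0$, a fine discretization thus has $\mathbb E\|\mathbf H-\mathbf H'\|_*\le\epsilon d$, while $\operatorname{rank}\mathbf H'=O(T)=o(d)$. So all but $o_P(d)$ eigenvalues of $\mathbf H+\mathcal E$ lie in any fixed neighborhood of zero. Weyl's inequalities give the first claim.

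By the Schur product theorem, the spectrum of $\Gamma_p^{\circ m}$ lies between the extreme eigenvalues of $\Gamma_p$. The negative $h_{mm}$ have total size at most $\int d\nu_-$. Therefore
$$\sum_{m\ge3}h_{mm}\Gamma_p^{\circ m}\succeq\{0.14\lambda_{\min}(\Gamma_p)-10^{-11}\lambda_{\max}(\Gamma_p)\}I,$$
which gives the second claim. ∎

## D. Reduction to a Feature Matrix

From now on Condition 2 holds, so the $x_j$ are independent Gaussian AR(1) series. Let $P_n$ be the centering projection on $\mathbb R^n$. Define the $p\times p$ array $J$ by
$$J_{11}=J_{22}=P_T,\qquad J_{12}=J_{21}^\top=S_-^\top P_{T-1}S_+.$$
Order the coordinates of $\hat\Gamma_p$ by series. Let $M$ have $p\times p$ blocks $M_{jj}=K$ and
$$(M_{jk})_{\alpha\alpha'}=\frac1T\int\sin(wx_j)^\top J_{\alpha\alpha'}\sin(wx_k)\,\nu(dw),\qquad j\ne k.$$

**Lemma D.1.** *We have $\|\hat\Gamma_p-M\|\to0$ in probability. Moreover, $\limsup_T\mathbb E\|M-M'\|$ is arbitrarily small for fine discretizations.*

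*Proof.* **Discretization.** We use Theorem 1 of Chen et al. (2015): if a centered Gaussian vector has unit variances and covariance at most $\vartheta I$, then $\mathbb E\prod g_i(z_i)\le\prod\|g_i(z_i)\|_{L^\vartheta}$ for nonnegative $g_i$.

If $g$ is odd and $|g(x)|\le\epsilon|x|$, it follows that $\mathbb E\exp\{\sum v_{tj}g(X_{tj})\}\le\exp(\vartheta\epsilon^2\|v\|_F^2/2)$. By a net argument, the matrix $(g(X_{tj}))$ has norm at most $C\epsilon\sqrt T$, with a sub-Gaussian tail. Apply this to $\sin(wx)$ and to $\sin(wx)-\sin(w'x)$. Removing diagonal blocks at most doubles a norm, so the second claim follows. We also get $\|M\|=O_P(1)$, and $\|M'\|\le C_0$ with probability tending to one, where $C_0$ does not depend on $\nu'$.

**Second-order terms.** By Lemma B.2, $\hat m\to q^2$ and the diagonal blocks converge to $K$ uniformly. Any other entry is $Q(x,y)$ for independent series $x,y$. Apply Lemma B.2 to $z^\pm=(x\pm y)/\sqrt2$. This gives
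$$\frac{Q(x,y)}{q^2}=\frac1n\sum_th(x_t,y_t)+\frac1{n^2}\sum_{s\ne t}k(x_s,y_s,x_t,y_t)+\tilde O(T^{-6/5}).$$
Here $k$ collects the terms $\Delta$, $L^2$ and $L\dot L$. The $s=t$ parts of the last two are centered after subtracting the two signs, so they contribute $\tilde O(T^{-3/2})$. The error matrix has Frobenius norm $o_P(1)$.

The kernel $k$ is bounded. It is degenerate in $(x_s,y_s)$ and in $(x_t,y_t)$. It is odd in $(x_s,x_t)$ and in $(y_s,y_t)$. Take its Hoeffding decomposition with respect to four independent standard normal arguments. Every nonzero component involves both times and both series. The only components with fewer than three arguments are thus those of $(x_s,y_t)$ and $(x_t,y_s)$.

Given $(x_s,y_t)$, all terms except the indicators have equal conditional means for the two signs. The indicators have conditional means $b_q((x_s\mp y_t)/\sqrt2)$. So the two components are $-h(x_s,y_t)/2$ and $-h(x_t,y_s)/2$. Together with the first-order term they give, up to $\tilde O(T^{-3/2})$,
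$$\frac1n\int\sin(wx)^\top P_n\sin(wy)\,\nu(dw).$$
This is the entry of $M$, apart from the factor $T/n\to1$.

**Components with three or four arguments.** Fix one such component and one position $(\alpha,\alpha')$. Let $\mathcal E$ be the resulting $d\times d$ matrix with zero diagonal. In $\mathbb E\operatorname{tr}(\mathcal E\mathcal E^\top)^2$, the $O(d^3)$ terms with a repeated series contribute $O(T^{-1}\log^CT)$, by Hölder's inequality and Lemma B.1(a).

A cycle through four distinct series has four kernel factors and eight time slots. Cluster the slots as in Lemma B.1. A singleton cluster makes the term negligible.

Suppose there are four clusters, each of size two. One slot of the first factor is used by both of that factor's series. There are two cases.

- Its partner belongs to another factor. That factor shares at most one series with the first. The variable in an unshared series is then isolated within that series, and degeneracy makes the term negligible.
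- Its partner is the other slot of the first factor. That factor then decouples from the rest. It has mean zero by oddness, so the term is again negligible.

Only terms with at most three clusters remain. They contribute $O(d^4T^{-8}T^3\log^CT)$. Hence $\mathbb E\|\mathcal E\|^4\to0$. ∎

Fix a discretization with atoms $w_i$, and let $\Lambda$ be the diagonal matrix of its masses. The vector $(\sin(w_iX_{tj}))_{i,t}$ has dimension $N=O(T)$. Its covariance $\mathbf C$ is block Toeplitz with symbol
$$\mathbf c(\theta)=\sum_mf_m(\theta)\,\big(\alpha_m(w_i)\alpha_m(w_{i'})\big)_{i,i'}.$$
Distinct sines are linearly independent, so $\mathbf C$ and $\mathbf C^{-1}$ are bounded uniformly in $T$.

Let $\phi_j$ be this vector multiplied by $\mathbf C^{-1/2}$. It is centered, isotropic, and a Lipschitz image of a standard Gaussian vector. The Gaussian $L^r$ Poincaré inequality gives, for every matrix $\Xi$,
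$$\|\phi_j^\top\Xi\phi_j-\operatorname{tr}\Xi\|_{L^r}\le C_r\big\|\,\|(\Xi+\Xi^\top)\phi_j\|_2\big\|_{L^r}\le C_r\|\Xi\|_F. \tag{D.1}$$
For $j\ne k$ we have $M'_{jk}=\psi_j^\top B\psi_k$, where
$$\psi_j=T^{-1/2}I_p\otimes\phi_j,\qquad B_{\alpha\alpha'}=\mathbf C^{1/2}(\Lambda\otimes J_{\alpha\alpha'})\mathbf C^{1/2}.$$

Below, a $p\times p$ matrix $U$ acts on $\mathbb R^{pN}$ as $U\otimes I_N$. Define
$$\mathcal R_T(U)=T^{-1}\operatorname{tr}_N\{BU(I+BU)^{-1}B\}.$$
Up to bounded rank, $J$ is Toeplitz with a rank-one symbol whose real part is $V_\theta$ and whose imaginary part is odd in $\theta$. The nonzero eigenvalues of $\Lambda\mathbf c(\theta)$ are those of $H'_\theta$. Normalized traces of products of block Toeplitz matrices converge to the integrals of the products of their symbols. Thus
$$T^{-1}\operatorname{tr}_N\{B(UB)^k\}\to\langle s_\theta^k\operatorname{tr}(H'_\theta)^{k+1}\,V_\theta\rangle.$$
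Consequently
$$\mathcal R_T(U)\to\mathcal R'(U). \tag{D.2}$$
This holds uniformly for small $U$, by power series. By polynomial approximation, it also holds for any $U\succ0$ with $U^{1/2}BU^{1/2}\succeq-I/2$ for all large $T$ and $s_\theta H_\theta'\succeq-I/2$ for all $\theta$.

## E. Proof of Theorem 5.2

We use the usual leave-one-out argument, as in Bai & Zhou (2008). Let $\Pi=(\psi_1,\dots,\psi_d)$, whose norm is bounded with exponentially high probability. For large $z$, put
$$G=(M'+zI)^{-1},\qquad W=B\Pi G\Pi^\top B.$$
Let $W^{(j)}$ be the same matrix with series $j$ removed. The difference $W-W^{(j)}$ has bounded rank and norm. Block inversion gives
$$G_{jj}^{-1}=K+zI-\psi_j^\top W^{(j)}\psi_j,\qquad W=\sum_jB\psi_jG_{jj}\psi_j^\top(B-W^{(j)}).$$

By (D.1), $G_{jj}=\hat Z+o_P(1)$ uniformly in $j$, where $\hat Z=(K+zI-T^{-1}\operatorname{tr}_NW)^{-1}$. For deterministic $\Xi$ of bounded norm, (D.1) also gives
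$$T^{-1}\operatorname{tr}\big[\Xi\{(I+\gamma B\hat Z)W-\gamma B\hat ZB\}\big]=o_P(1).$$
Since $\hat Z$ ranges over a bounded set of fixed dimension, a finite net allows $\Xi=e_\alpha e_{\alpha'}^\top(I+\gamma B\hat Z)^{-1}$. With (D.2), this yields
$$\hat Z^{-1}+\mathcal R'(\gamma\hat Z)=K+zI+o_P(1).$$
For large $z$, the map $Z\mapsto(K+zI-\mathcal R'(\gamma Z))^{-1}$ is a contraction of the ball $\|Z\|\le2/z$. So $\hat Z$ converges to its fixed point.

It follows that the matrix-valued spectral measure $g\mapsto d^{-1}\sum_jg(M')_{jj}$ converges to a measure on $[-C_0,C_0]$. By analyticity, its transform solves the primed version of (5.1) on a half-line that does not depend on $\nu'$.

Now refine $\nu'$. Resolvents at nonreal points are Lipschitz in operator norm. By Lemma D.1, these limits converge to a measure $\boldsymbol\mu$, which is also the limit for $\hat\Gamma_p$. Its transform $Z(z)=\int(x+z)^{-1}\boldsymbol\mu(dx)$ solves (5.1), and uniqueness follows from the same contraction. Take $\mu_{p,\gamma}=\operatorname{tr}\boldsymbol\mu/p$. ∎

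Put $e=\min\operatorname{supp}\mu_{p,\gamma}$. The next lemma is an analogue of the support analysis of Silverstein & Choi (1995).

**Lemma E.1.** *For every $z>-e$, the matrix $\gamma Z(z)$ is admissible and (5.1) holds.*

*Proof.* On this half-line $Z(z)\succ0$. It commutes with every $V_\theta$, by (5.1) for large $z$ and analyticity.

The function $s_\theta(z)=\gamma\operatorname{tr}\{V_\theta Z(z)\}$ is the Stieltjes transform of a positive measure of mass $\gamma p$. By the Herglotz representation, so is $1/\{s_\theta(z)^{-1}+\lambda\}$ for each real $\lambda$. Hence $\operatorname{tr}\mathcal R(\gamma Z(z))$ is the transform of a mixture of these measures, with weights $p\lambda_i(\theta)^2$.

For large $z$ it equals $\operatorname{tr}\{K+zI-Z(z)^{-1}\}$, which is analytic off $(-\infty,-e]$. The mixture thus has no mass below $e$. So for almost every $\theta$ and every $i$, the function $1+\lambda_i(\theta)s_\theta(z)$ has no zero in $z>-e$, and is positive there.

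Continuity in $\theta$ gives nonnegativity for all $\theta$. Strict monotonicity of $s_\theta(z)$ in $z$ then gives positivity. Equation (5.1) extends analytically. ∎

## F. A Criterion for Positive Definiteness

**Lemma F.1.** *Let $d,N=O(T)$, and let $B$ be symmetric with $\|B\|=O(1)$. Let $\phi_1,\dots,\phi_d$ be independent and isotropic and satisfy (D.1). Let $\mathcal M$ have off-diagonal blocks $\psi_j^\top B\psi_k$ and diagonal blocks equal to a fixed $K_0$. Suppose that, for fixed $Z\succ0$ and $\eta>0$, and with $U_T=(d/T)Z$,*
$$U_T^{-1}+B\succeq\eta I,\qquad K_0-\mathcal R_T(U_T)\succeq Z^{-1}+3\eta I.$$
*Then $\mathbb P(\mathcal M\succ0)\to1$.*

*Proof.* **Interpolation.** Build $\mathcal M_k$ by the same rule from $\psi_1,\dots,\psi_k$ and $d-k$ deterministic columns, each equal to $T^{-1/2}I_{pN}$. Give each deterministic column the diagonal block $Z^{-1}+B/T$. Then $\mathcal M_d=\mathcal M$, and
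$$\mathcal M_0=I_d\otimes Z^{-1}+\mathbf 1\mathbf 1^\top\otimes B/T\succ0.$$
Let $\Pi_k$ collect the columns. While $\mathcal M_k\succ0$, set $W_k=B\Pi_k\mathcal M_k^{-1}\Pi_k^\top B\succeq0$. Initially $W_0=B(U_T^{-1}+B)^{-1}B$. This has bounded norm, and $T^{-1}\operatorname{tr}_NW_0=\mathcal R_T(U_T)$.

To pass from $k$ to $k+1$, delete one deterministic column. Call the resulting version of $W_k$ simply $W$, and put $D=B-W$. By block inversion, inserting a column $\psi$ with Schur complement $S$ adds $D\psi S^{-1}\psi^\top D$ to $W$. Write $\mathbb E_k$ for expectation given $\phi_1,\dots,\phi_k$, and put
$$Y=D\psi_{k+1}Z\psi_{k+1}^\top D,\qquad\bar Y=\mathbb E_kY=DZD/T.$$
Fix $\epsilon>0$ with $(Z^{-1}+\eta I)^{-1}\preceq(1-3\epsilon)Z$.

The deleted column has Schur complement $0\prec Z^{-1}+D/T\preceq Z^{-1}+\|B\|I/T$. So for large $T$,
$$W_k\succeq W+(1-\epsilon)\bar Y. \tag{F.1}$$
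The new column has Schur complement $S_{k+1}=K_0-\psi_{k+1}^\top W\psi_{k+1}$. If $S_{k+1}\succeq Z^{-1}+\eta I$, then $\mathcal M_{k+1}\succ0$ and
$$W_{k+1}\preceq W+(1-3\epsilon)Y. \tag{F.2}$$

Let $g(x)=(1+x)^{1+\delta}$, with $\delta\in(0,1)$ chosen below. Stop at the first $k$ at which one of the following fails:

(i) $S_k\succeq Z^{-1}+\eta I$;

(ii) $T^{-1}\operatorname{tr}_NW_k\preceq\mathcal R_T(U_T)+\eta I$;

(iii) $\operatorname{tr}g(W_k)\le T\log T$.

If (i) fails, set $W_k=0$, so that (F.2) holds at every step taken. Before stopping, $\operatorname{tr}W\le CT$ and $\|W\|_F^2\le\|W\|\operatorname{tr}W\le CT^{2-\delta'}$ for some $\delta'\in(0,1)$. It suffices to show that each failure has probability $o(1)$.

**Failure of (i).** Before stopping, $\mathbb E_kS_{k+1}\succeq Z^{-1}+2\eta I$. By (D.1), the fluctuation of $S_{k+1}$ has $L^r$ norm $O(T^{-\delta'/2})$ for every $r$. A union bound over $k$ suffices.

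**Failure of (ii).** Put $y_k=\operatorname{tr}\bar Y/T\le CT^{-\delta'}$. By (F.1) and (F.2), $\mathbb E_k\operatorname{tr}W_{k+1}\le\operatorname{tr}W_k-2\epsilon Ty_k$. Since these traces are nonnegative, $\mathbb E\sum_ky_k\le C$, where the sum runs until stopping.

Also, $T^{-1}\operatorname{tr}_N(W_k-W_0)$ is bounded above by the martingale with increments $(1-3\epsilon)T^{-1}\operatorname{tr}_N(Y-\bar Y)$. Since $\operatorname{tr}Y$ is a nonnegative quadratic form in $\phi_{k+1}$, (D.1) bounds their conditional second moments by $Cy_k^2$. The total variance is $O(T^{-\delta'})$, and Doob's inequality applies.

**Failure of (iii).** Work in an eigenbasis $v_i$ of $I+W$, with eigenvalues $x_i\ge1$. The function $g'$ is operator concave. Bound $g'(W+tY)$ by its tangent at $t=0$, take the trace against $Y\succeq0$, and integrate in $t$. For $0\le t\le1$ this gives
$$\operatorname{tr}g(W+tY)\le\operatorname{tr}g(W)+t\operatorname{tr}\{g'(W)Y\}+\delta\sum_{i,j}\min(x_i,x_j)^{\delta-1}Y_{ij}^2.$$
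Here we used that the divided differences of $g'$ are at most $2\delta\min(x_i,x_j)^{\delta-1}$.

By (D.1), $\mathbb E_kY_{ij}^2\le C\|Dv_i\|^2\|Dv_j\|^2/T^2\le Cx_i^2x_j^2/T^2$. The last term therefore has conditional mean at most
$$\frac{C\delta}{T^2}\sum_{x_j\le x_i}x_i^2x_j^{1+\delta}\le\frac{C\delta}{T^2}\sum_ix_i^{2+\delta}\sum_jx_j\le\frac{C\delta}T\sum_ix_i^{2+\delta}.$$
On the other hand, $\|Dv_i\|\ge x_i-1-\|B\|$ gives
$$\operatorname{tr}\{g'(W)\bar Y\}\ge\frac{c_0}T\sum_ix_i^{2+\delta}-C.$$
The constants $c_0>0$ and $C$ do not depend on $\delta$.

By (F.1), monotonicity and convexity, $\operatorname{tr}g(W_k)\ge\operatorname{tr}g(W)+(1-\epsilon)\operatorname{tr}\{g'(W)\bar Y\}$. Take $t=1-3\epsilon$, and choose $\delta$ so that $C\delta\le2\epsilon c_0$. With (F.2), these bounds give
$$\mathbb E_k\operatorname{tr}g(W_{k+1})\le\operatorname{tr}g(W_k)+C.$$
So the stopped process $\operatorname{tr}g(W_k)+C(d-k)$ is a nonnegative supermartingale starting from $O(T)$. It exceeds $T\log T$ with probability $O(1/\log T)$. ∎

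## G. Proofs of Theorem 5.3 and Corollary 6.1

Call an admissible $U$ *safe* if $s_\theta f_1(\theta)\le3000$ for all $\theta$ and $\operatorname{tr}U\le10^{10}$.

**Lemma G.1.** *If $U$ is safe, then*
$$\lambda_{\min}(\hat\Gamma_p)\ge\lambda_{\min}\big(K-\gamma U^{-1}-\mathcal R(U)\big)-o_P(1).$$

*Proof.* We first show that $U^{1/2}BU^{1/2}\succeq-I/2$ for a fine discretization and large $T$. For $p=2$, the quadratic form of $J$ at $(y,v)$ equals
$$\|P_{T-1}(S_-y+S_+v)\|^2+\tfrac T{T-1}\{(y_T-\bar y)^2+(v_1-\bar v)^2\}.$$
This is nonnegative, and it is at most
$$\|S_-y+S_+v\|^2+y_T^2+v_1^2+o(1)(\|y\|^2+\|v\|^2).$$
For $p=1$, simply $0\preceq J\preceq I$.

Since $J\succeq0$, it suffices to bound the contribution of the negative part $\Lambda_-$ of $\Lambda$. The first term contributes at most the norm of a Toeplitz matrix with symbol $s_\theta\Lambda_-^{1/2}\mathbf c(\theta)\Lambda_-^{1/2}$. That norm is at most $\sup_\theta(s_\theta f_1)\int w^2d\nu'_-<10^{-6}$. The two boundary terms contribute at most $\operatorname{tr}U\int d\nu'_-<0.1$. This proves the assertion.

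Now let $x<\lambda_{\min}(K-\gamma U^{-1}-\mathcal R(U))$. We have $\mathcal R'(U)\to\mathcal R(U)$ as the discretization is refined. By (D.2), Lemma F.1 applies to every fine discretization, with $Z=U/\gamma$ and $K_0=K-xI$. Hence $\mathbb P(M'\succ xI)\to1$. Lemma D.1 completes the proof. ∎

**Proof of Theorem 5.3.** In computations with $\mathcal R$ we again take $a\ge0$.

*Part 4.* Only matrices $U$ with $\mathcal R(U)\preceq K$ can give a positive value in (4.3). For these, Lemma A.1(b) gives
$$U\le3000/\vartheta\quad(p=1),\qquad u_\pm\le1500\,\vartheta^{\mp1}\quad(p=2). \tag{G.1}$$
Hence $\gamma_1\le3000(1-a)$ and $\gamma_2\le1500(1-a)$.

For the lower bound, take $U=1/(20\vartheta)$ if $p=1$, and $u_\pm=\vartheta^{\mp1}/40$ if $p=2$. Then $s_\theta f_1\le1/20$, so Lemma A.1(a) gives $\mathcal R(U)\preceq K/2$. Thus $\gamma_p\ge(1-a)/80$.

*Part 1.* If $\gamma<\gamma_p$, some admissible $U$ satisfies $\gamma U^{-1}+\mathcal R(U)\prec K$. By Lemma A.1(b) and (G.1), it is safe when $p=1$ or $1-a\ge10^{-6}$.

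In the remaining case, if $u_->10^4$, lower it to $10^4$. This decreases $s_\theta$ and $\mathcal R(U)$, so the inequality along $(1,1)$ persists. Along $(1,-1)$, use Lemma A.1(a) and $(1-\cos\theta)f_1\le2/\vartheta$. The left side is then at most
$$\frac\gamma{10^4}+\frac{20}\vartheta\{u_+(1+a)+10^4(1-a)\}\le(0.15+0.23)(1-a)<1-a.$$
So a safe $U$ satisfying the strict inequality always exists, and Lemma G.1 applies.

*Part 2.* Suppose $e\ge0$. For each $z>0$, Lemma E.1 gives an admissible $U=\gamma Z(z)$ with $U\{K-\mathcal R(U)\}=\gamma I-zU$. For small $z$ we have $\mathcal R(U)\preceq1.02K$, so $U$ stays bounded by Lemma A.1(b). Letting $z\downarrow0$ gives $\gamma_p\ge\gamma$. Hence $\gamma>\gamma_p$ forces $e<0$.

*Part 3.* Theorem 5.2 gives $\lambda_{\min}(\hat\Gamma_p)\le e+o_P(1)$, so $e>0$ by Part 1. Under the stated restriction, every admissible $U$ with $\lambda_{\min}(K-\gamma U^{-1}-\mathcal R(U))>0$ is safe. By Lemma G.1, the supremum is an asymptotic lower bound for $\lambda_{\min}(\hat\Gamma_p)$, and so is at most $e$. For $0<x<e$, Lemma E.1 shows that $U=\gamma Z(-x)$ attains the value $x$. The supremum therefore equals $e$. ∎

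**Proof of Corollary 6.1.** For $a=0$ and $p=1$, equation (5.1) reads
$$\frac1Z=z+1-\tau+\sum_i\frac{\lambda_i}{1+\gamma\lambda_iZ}.$$
By additivity of $R$-transforms, this is the equation of the stated free sum.

For $p=2$, a scalar matrix solves (5.1) with $s_\theta=2\gamma Z$. Hence $\mu_{2,\gamma}=\mu_{1,2\gamma}$, and Parts 1 and 2 of Theorem 5.3 give $2\gamma_2(0)=\gamma_1(0)$.

Finally, the $\{1,3\}$ corner of (4.1) shows that the largest eigenvalue satisfies $\lambda_1>1.09$. Dropping the other terms, which are nonnegative, gives
$$\gamma_1(0)\le\sup_{u>0}\Big\{u-\frac{\lambda_1^2u^2}{1+\lambda_1u}\Big\}=\Big(1-\sqrt{1-1/\lambda_1}\Big)^2<0.51.\qquad∎$$
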